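# The complexity of well-conditioned matrix-algebraic algorithms for the Riemannian logarithm on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2017, Zimmermann computed the Riemannian logarithm on the Stiefel manifold $\mathrm{St}(n,p)$ by a matrix-algebraic iteration. Mataigne, Zimmermann and Miolane later extended it to the one-parameter family of $\beta$-metrics. The known convergence guarantees are linear, although the same tools give quadratic convergence for other problems, such as the polar decomposition. In this paper, we ask whether a better update can converge superlinearly, uniformly in the dimension. Let $\beta>0$ and $n\geq 2p$, and let the endpoint range over a fixed small ball of the spectral norm. We prove that an algorithm made of uniformly well-conditioned matrix operations needs $\Omega(\log(1/\varepsilon))$ of them to reach accuracy $\varepsilon$ in the worst case, even if a matrix function or a Sylvester equation counts as one operation. This holds for $p\geq\log(1/\varepsilon)$ if the operations are fixed in advance, and for $p\geq 1/\varepsilon$ if they may depend on the data in any way. Conversely, $\mathcal O(\log(1/\varepsilon))$ matrix products suffice. The same bounds hold for the quasi-geodesic sub-problem of the backward iteration, for every metric of the family except the canonical one.

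## 1. Introduction

Averaging or interpolating orthonormal frames calls for the Riemannian logarithm on the Stiefel manifold, that is, the initial velocity of a shortest curve between two frames. The usual metrics are the Euclidean and the canonical one [4], and both belong to the one-parameter family of [6]. The logarithm is computed iteratively, by shooting [3, 18, 21], by optimization [10], or by the matrix-algebraic method of [16, 20, 21]. Mataigne, Zimmermann and Miolane [9] carried the last method over to the family of metrics. One of their steps consists of a few matrix products and exponentials, one matrix logarithm and one Sylvester equation.

The successive refinements of this method improve the convergence factor, but the guarantees remain linear. Newton's method converges quadratically, at the price of a linear system with $\Theta(p^2)$ unknowns in every step. For the inverse, the square root and the polar factor of a matrix, this price can be avoided: a fixed number of matrix operations per step gives quadratic convergence [5]. This leads to the following question. *Is there a matrix-algebraic iteration that converges superlinearly to the Stiefel logarithm?*

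The closest earlier result is due to Wang and Lim [19]. For the canonical metric and $2\le p\le n-2$, they showed that the logarithm is not a Liouvillian function of the endpoints. This excludes a closed formula, but it puts no limit on the speed of an iteration. We know of no earlier lower bound on that speed.

**Original contribution.** We answer the question negatively for well-conditioned algorithms and for rates that are uniform in $p$. For every $\beta>0$ and $p$ large enough, $m$ matrix operations leave a worst-case error of at least $e^{-\mathcal O(m)}$ on any fixed small spectral ball (Theorem 4.3). For $\beta\neq\frac12$, the same is true of the nonlinear equation that defines a single backward step of [9]. We also give an algorithm that matches these bounds using matrix products alone (Theorem 5.1). The lower bounds do not concern methods that work on individual entries, nor the limit $\varepsilon\to0$ at fixed $p$.

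The proof compares singular values of off-diagonal blocks. Matrix functions and Sylvester equations are known to nearly preserve low off-diagonal rank [7, 8], and Lemma 4.5 is a version of this fact that can be iterated. The main step is to show that the Stiefel logarithm lacks this property. For this we use a matrix indexed by pairs of words, an idea from Nisan's work on the palindrome polynomial [11]. See [15, 17] for recent lower bounds on exact noncommutative computation.

**Organization.** Section 2 states the two problems, and Section 3 recalls the algorithm of [9]. The lower bound is proved in Section 4 and the upper bound in Section 5. Intermediate results are deferred to the appendices.

**Notations.** We write $I_{2p\times p}$ for the first $p$ columns of $I_{2p}$, and $\mathrm{Skew}(p)$ for the real skew-symmetric $p\times p$ matrices. The singular values of $Y$ are $\sigma_1(Y)\geq\sigma_2(Y)\geq\cdots$, and $\|Y\|_2=\sigma_1(Y)$. Constants denoted by $c,c_1,c_2,\dots$ are positive and depend only on $\beta$ and on the radius of the ball of data. The unnumbered $c$ may change from line to line.

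## 2. Background on the Stiefel manifold

### 2.1. Metrics and geodesics

Let $\mathrm{St}(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$ with $n\ge 2p$. For $\beta>0$, the $\beta$-metric gives a tangent vector $\Delta$ at $U$ the squared norm $\|\Delta\|_F^2+(\beta-1)\|U^T\Delta\|_F^2$. The canonical metric is $\beta=\frac12$ and the Euclidean metric is $\beta=1$. Put $\tau:=1-2\beta$ and define

$$
\Phi(L):=\exp\begin{bmatrix}2\beta A&-B^T\\ B&C\end{bmatrix}\begin{bmatrix}e^{\tau A}&0\\0&I_p\end{bmatrix}
\quad\text{for}\quad L=\begin{bmatrix}A&-B^T\\ B&C\end{bmatrix}\in\mathrm{Skew}(2p). \tag{2.1}
$$

**Theorem 2.1** (The Riemannian exponential [21, Eq. 10]). *Let $U,Q\in\mathrm{St}(n,p)$ with $Q^TU=0$, and let $L$ be as in (2.1) with $C=0$. Then $\mathrm{Exp}_{\beta,U}(UA+QB)=[U\ Q]\,\Phi(L)\,I_{2p\times p}$.*

### 2.2. The logarithm and the quasi-geodesic sub-problem

Any $\widetilde U\in\mathrm{St}(n,p)$ can be written as $UM+QN$ with such a $Q$. The matrix $W=\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ lies in $\mathrm{St}(2p,p)$, and $\|W-I_{2p\times p}\|_2=\|\widetilde U-U\|_2$.

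**Problem 2.2** (The logarithm problem, reduced form). *Given $W\in\mathrm{St}(2p,p)$, find $L$ with $C=0$ and $\Phi(L)I_{2p\times p}=W$.*

**Problem 2.3** (The quasi-geodesic sub-problem [9, Sec. 4.6]). *Given $V\in\mathrm{SO}(2p)$, find $L$ with $\Phi(L)=V$.*

We treat the two problems together. Let $\mathcal B_p(\delta)$ be the set of data within spectral distance $\delta$ of $I_{2p\times p}$, respectively of $I_{2p}$. Define

$$
\pi(W):=\begin{bmatrix}\frac12(M-M^T)&-N^T\\N&0\end{bmatrix},\qquad \pi(V):=\tfrac12(V-V^T),
$$

and $F(L):=\pi(\Phi(L)I_{2p\times p})$, respectively $F(L):=\pi(\Phi(L))$. Then $F$ maps the linear space of unknowns to itself, with $F(0)=0$ and $DF(0)=\mathrm{id}$. By the exponential series, $\|D^2F\|\leq c_F$ on the spectral unit ball, where $c_F$ depends only on $\beta$.

**Lemma 2.4.** *Let $r>0$ be small enough in terms of $\beta$, and put $\delta_\beta:=r/4$. For all $p$ and all data in $\mathcal B_p(\delta_\beta)$, each problem has exactly one solution with $\|L\|_2\le r$. It is a smooth function of the image of the data under $\pi$, with first and second derivatives bounded in terms of $\beta$. For Problem 2.2, $UA+QB$ is the unique Riemannian logarithm of $\widetilde U$ at $U$.*

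The proof is routine and is given in Appendix A, with no attempt to optimize the radius. From now on, $L$ and $A$ refer to this solution. Since $A=U^T\mathrm{Log}_{\beta,U}(\widetilde U)$, a lower bound for the error in $A$ is also one for the error in the logarithm.

## 3. State of the art

The algorithm of [9] completes $W$ to $V_0\in\mathrm{SO}(2p)$ and repeats

$$
\begin{bmatrix}2\beta A_k&-B_k^T\\B_k&C_k\end{bmatrix}=\log\left(V_k\begin{bmatrix}e^{-\tau\widehat A_k}&0\\0&I_p\end{bmatrix}\right),\qquad
S_k\Gamma_k+\Gamma_kS_k=C_k,\qquad
V_{k+1}=V_k\begin{bmatrix}I_p&0\\0&e^{\Gamma_k}\end{bmatrix}, \tag{3.1}
$$

where $S_k=\frac1{12}B_kB_k^T-\frac12I_p$. A *forward* iteration predicts $\widehat A_k$ from earlier iterates. A *backward* iteration imposes $\widehat A_k=A_k$, which is Problem 2.3 for $V_k$. For $\beta=\frac12$, that problem is solved by one matrix logarithm. For other $\beta$, it is treated in [9] by an inner iteration.

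For $\beta>\frac14$ and under locality assumptions, [9, Sec. 4.3] proves that a backward step reduces $\|C_k\|_2$ by a factor $\mathcal O(\delta^4)$, up to quadratic terms, where $\delta$ bounds the iterates. The Sylvester equation in (3.1) cancels the first terms of a Baker–Campbell–Hausdorff series. One may hope that a more elaborate update cancels all the terms that are linear in the error, and that Problem 2.3 has a fast solver. The next section shows that neither is possible with a bounded number of well-conditioned matrix operations per step.

## 4. A lower bound for matrix-algebraic algorithms

### 4.1. The model of computation

**Definition 4.1.** A *computation* keeps a list of $p\times p$ matrices, which initially holds $I_p$ and the blocks of the data. A *combination* is a linear combination of the listed matrices and their transposes. An *operation* forms a $kp\times kp$ matrix $Z$ whose blocks are combinations, and appends to the list the $k^2$ blocks of

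$$
f(Z)=\frac1{2\pi i}\int_{\mathcal C}f(\zeta)(\zeta I-Z)^{-1}\,d\zeta. \tag{4.1}
$$

The output $A^{\rm out}$ is a combination. For $K\geq2$, the computation is *$K$-conditioned* if all coefficients have modulus at most $K$ and, in every operation,

- $k\le K$, and $\mathcal C$ consists of at most $K$ closed curves of total length at most $K$;
- $|f(\zeta)|\le K$ and $\|(\zeta I-Z)^{-1}\|_2\le K$ on $\mathcal C$.

A *program* is a computation whose block sizes, coefficients, functions and contours do not depend on the data.

In a general computation, all these choices may depend on the data, at no cost. This allows for line searches, norms and inner products.

**Remark 4.2.** An inverse, a square root, an exponential and a logarithm are each one operation. So is a product, which is a block of $\left[\begin{smallmatrix}0&Y\\Y'&0\end{smallmatrix}\right]^2$, and so is a Fréchet derivative, which is a block of $f\left(\left[\begin{smallmatrix}Z&Y\\0&Z\end{smallmatrix}\right]\right)$. The matrix $\Gamma_k$ in (3.1) is the top right block of the spectral projector of $\left[\begin{smallmatrix}S_k&C_k\\0&-S_k\end{smallmatrix}\right]$ for the eigenvalues near $-\frac12$.

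The QR and singular value decompositions in [9, App. B] only select bases. Up to a change of basis that does not affect $A_k$, they produce

$$
V_0=\begin{bmatrix}M&-M^{-T}N^TP_0\\N&P_0\end{bmatrix},\qquad P_0=(I_p-NN^T)^{1/2}.
$$

Hence each forward step of [9] uses a bounded number of operations. They are $K$-conditioned, with $K$ depending only on $\beta$, as long as the iterates remain small.

### 4.2. The main result

**Theorem 4.3.** *Let $\beta>0$ and $0<\delta\leq\delta_\beta$. Consider Problem 2.2, or Problem 2.3 with $\beta\ne\frac12$. There is $c=c(\beta,\delta)$ such that the following holds for all $K\ge2$ and $m\geq1$.*

*(a) Let $p\geq cm\log K$. Every program with at most $m$ operations that is $K$-conditioned on all of $\mathcal B_p(\delta)$ has $\|A^{\rm out}-A\|_2\geq K^{-cm}$ at some point of $\mathcal B_p(\delta)$.*

*(b) Let $p\geq K^{cm}$. There is one point of $\mathcal B_p(\delta)$ at which every $K$-conditioned computation with at most $m$ operations has $\|A^{\rm out}-A\|_2\geq K^{-cm}$. For computations whose operations are all of the form $Z^2$ or $Z^{-1}$ with $k\leq K$, no other conditioning assumption is needed.*

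**Corollary 4.4.** *In the setting of Theorem 4.3, fix $K$. To reach accuracy $\varepsilon$ on $\mathcal B_p(\delta)$, $K$-conditioned programs need $\Omega(\min\{p,\log\frac1\varepsilon\})$ operations, and $K$-conditioned computations need $\Omega(\min\{\log p,\log\frac1\varepsilon\})$ operations. Moreover, suppose that an iteration is $K$-conditioned on $\mathcal B_p(\delta)$ for all $p$, and uses at most $g$ operations for its initialization and for each step. Then its iterates satisfy*

$$
\sup_p\ \sup_{\mathcal B_p(\delta)}\|A_k-A\|_2\ \geq\ K^{-cg(k+1)}\qquad\text{for all }k\geq0.
$$

*In particular, it does not converge superlinearly uniformly in $p$ and in the data.*

*Proof.* For programs, apply (a) with $m=\lfloor\min\{p,\log\frac1\varepsilon\}/(2c\log K)\rfloor$. For computations, replace $p$ by $\log p$ and apply (b). For the iteration, apply (b) with $m=g(k+1)$. ∎

The rest of this section proves Theorem 4.3.

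### 4.3. The effect of one operation

Let $\partial$ be one of the following two maps, applied blockwise to block matrices:

1. $\partial Y=PY-YP$, where $P$ is a real orthogonal projector;
2. $\partial Y=\dot Y$, the derivative at $\theta=0$ when a program is run on a smooth curve of data with parameter $\theta$.

Both are linear, obey the product rule, vanish on $I_p$ and satisfy $\partial(Y^T)=\pm(\partial Y)^T$. For $0<q\le1$, put

$$
\nu(Y):=\sum_j\sigma_j(\partial Y)^q.
$$

By Rotfel'd's inequality [1, Thm. IV.2.14], the map $Y\mapsto\sum_j\sigma_j(Y)^q$ is subadditive. It does not increase when passing to a submatrix.

**Lemma 4.5.** *Let $\nu_0$ be the sum of $\nu$ over the blocks of the data. A $K$-conditioned computation with at most $m$ operations satisfies*

$$
\nu(A^{\rm out})\le K^2\,(K^{14}q^{-2})^m\,\nu_0.
$$

*For the second choice of $\partial$, the conditioning is only needed at $\theta=0$.*

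*Proof.* Let $T$ be the sum of $\nu$ over the current list. A combination has $\nu\leq2KT$, so $\nu(Z)\le2K^3T$. With $\mathcal R_\zeta:=(\zeta I-Z)^{-1}$, we have

$$
\partial f(Z)=\frac1{2\pi i}\int_{\mathcal C}f(\zeta)\,\mathcal R_\zeta(\partial Z)\mathcal R_\zeta\,d\zeta. \tag{4.2}
$$

Cut $\mathcal C$ into at most $3K^2$ arcs of length at most $1/(2K)$, and pick a point $\alpha$ on each. On that arc, $\mathcal R_\zeta=\sum_{j\ge0}(\alpha-\zeta)^j\mathcal R_\alpha^{j+1}$. Therefore

$$
\partial f(Z)=\sum_\alpha\sum_{j,l\geq0}\gamma_{\alpha,j+l}\,\mathcal R_\alpha^{j+1}(\partial Z)\mathcal R_\alpha^{l+1}\qquad\text{with } |\gamma_{\alpha,j}|\le(2K)^{-j}.
$$

Since $1-2^{-q}\geq q/2$, it follows that

$$
\nu(f(Z))\le3K^2\sum_{j,l\ge0}(K^22^{-j-l})^q\,\nu(Z)\le12K^4q^{-2}\nu(Z).
$$

At most $K^2$ blocks are appended. Thus $T$ grows by a factor of at most $1+24K^9q^{-2}\le K^{14}q^{-2}$. The final combination costs a factor $2K\le K^2$. ∎

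The same count applies to $\operatorname{rank}\partial Y$. If $f(Z)$ is $Z^2$ or $Z^{-1}$, then $\operatorname{rank}\partial f(Z)\le2\operatorname{rank}\partial Z$. The sum of the ranks over the list therefore grows by a factor of at most $1+4K^4\leq K^7$, whatever the coefficients. If this sum is initially $\varrho_0$, then

$$
\operatorname{rank}\partial A^{\rm out}\le2K^{7m}\varrho_0. \tag{4.3}
$$

### 4.4. A family of data and its linearized equation

We describe the data by complex matrices. Replacing each entry $a+ib$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$ gives their real form. This map preserves products, turns conjugate transposes into transposes, and repeats every singular value twice. The fixed-point iteration of Appendix A preserves real forms, so the solution is a real form as well.

Put $\rho:=\tau/(2\beta)$ and $z_0:=4\pi i\beta$, and define the entire functions

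$$
\phi(z):=\frac{1-e^{-z}}z,\qquad\eta(z):=\frac{e^{\rho z}-1}z,\qquad\omega(z):=\phi(z)+\eta(z)=e^{-z}\,\frac{e^{z/(2\beta)}-1}z.
$$

Note that $\omega(0)=1/(2\beta)$ and $\omega(z_0)=0$.

Take six purely imaginary numbers $\xi_\ell$, indexed by the *labels* $\ell\in\{0,1,2\}\times\{0,1\}$. They are chosen in Section 4.5. Let $d\geq1$ and $R:=2^d$. For words $u,v\in\{0,1\}^d$, set $u_0=v_0=0$ and define vectors $x=x(u)$ and $y=y(v)$, indexed by $0,\dots,2d$, by

$$
x_{2j}=\xi_{(j\bmod3,\,u_j)},\qquad y_{2j}=\xi_{(j\bmod3,\,v_j)}-z_0,\qquad x_{2j+1}=y_{2j+1}=0.
$$

Let $J$ be the lower shift matrix of size $2d+1$, and put

$$
X_u:=t\operatorname{diag}(x)+s(J-J^T),\qquad X'_v:=t\operatorname{diag}(y)+s(J^T-J).
$$

For real $t$ and $s$, these matrices are skew-Hermitian. List the even indices first and append a zero row and column. Each matrix then takes the form $\left[\begin{smallmatrix}2\beta A&-B^*\\B&0\end{smallmatrix}\right]$, with blocks of size $d+1$ and with $A$ diagonal. Through (2.1), this defines a *left* matrix $L_u$ and a *right* matrix $L'_v$.

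Let $L$ be a blockwise direct sum of left and right matrices. Let $\mathbf e$ be the unit vector with equal positive entries at index $0$ of the left summands and zeros elsewhere. Define $\mathbf e'$ likewise for the right summands. Our data are

$$
V(\theta):=\Phi(L)\begin{bmatrix}e^{\theta E}&0\\0&I\end{bmatrix},\qquad E:=\mathbf e\,\mathbf e'^T-\mathbf e'\mathbf e^T, \tag{4.4}
$$

or the first block column of $V(\theta)$ for Problem 2.2. We use two cases.

- The *small curve* of $(u,v)$ has the two summands $L_u$ and $L'_v$. Its real size is $p=4(d+1)$.
- The *large curve* has all the summands $L_u$ and $L'_v$. Its real size is $p=4R(d+1)$.

Larger $p$ are reached by adding a zero summand. For small $t,s,\theta$, independently of $d$, the data lie in $\mathcal B_p(\delta)$ and $L$ is the solution at $\theta=0$.

Let $X(\theta)$ be the argument of the first exponential in (2.1) for the solution at $\theta$. Differentiating the equation at $\theta=0$ gives

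$$
\int_0^1e^{-\lambda X}\dot Xe^{\lambda X}d\lambda+\begin{bmatrix}\tau\int_0^1e^{\lambda\tau A}\dot Ae^{-\lambda\tau A}d\lambda&0\\0&0\end{bmatrix}=\begin{bmatrix}e^{\tau A}Ee^{-\tau A}&0\\0&0\end{bmatrix}. \tag{4.5}
$$

For Problem 2.2, we have $\dot C=0$ and (4.5) holds in the first block column. Both sides are skew-Hermitian, so it holds everywhere outside the bottom right block.

Call $(a,b)\in\{0,\dots,2d\}^2$ a *node*, except that for Problem 2.2 we omit the pairs with $a$ and $b$ both odd. On matrices $h$ supported on the nodes, define $\mathcal J_{uv}(t,s)$ by

$$
(\mathcal J_{uv}h)_{ab}:=\Big(\int_0^1e^{-\lambda X_u}he^{\lambda X'_v}d\lambda\Big)_{ab}+\begin{cases}\eta(tx_a-ty_b)\,h_{ab}&\text{if $a$ and $b$ are even,}\\0&\text{otherwise,}\end{cases} \tag{4.6}
$$

for every node $(a,b)$. This makes sense for complex $t$ and $s$. At $t=s=0$, the operator is diagonal with entries $1$ and $1/(2\beta)$. It differs from this value by $\mathcal O(|t|+|s|)$ in the operator norm induced by $\|\cdot\|_F$, uniformly in $d,u,v$. Hence there is $r_1\in(0,1)$ such that

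$$
H_{uv}(t,s):=\big(\mathcal J_{uv}(t,s)^{-1}\big)_{(2d,2d),(0,0)}
$$

is holomorphic and bounded by $c$ for $|t|,|s|\le r_1$. Let $H$ be the $R\times R$ matrix with these entries.

Equation (4.5) decouples over pairs of summands. On the small curve, the $(u,v)$ block $h$ of $\dot X$ satisfies $\mathcal J_{uv}h=e^{\rho tz_0}\mathbb 1_{(0,0)}$. On the large curve, the right-hand side is divided by $R$. On the large curve, let $\Pi Y$ be the submatrix of $Y$ with rows at index $2d$ of the left summands and columns at index $2d$ of the right summands. We obtain

$$
\Pi\dot A=\frac{e^{\rho tz_0}}{2\beta R}\,H(t,s),\qquad\text{where } |e^{\rho tz_0}|=1. \tag{4.7}
$$

### 4.5. The singular values of $H$

**Proposition 4.6.** *Consider Problem 2.2, or Problem 2.3 with $\beta\neq\frac12$. The numbers $\xi_\ell$ and $r_1$ can be chosen, in terms of $\beta$ only, with the following property. For every $\delta'\in(0,r_1)$ there is $c_1$ such that, for every $d\ge1$, some $t,s\in[0,\delta']$ satisfy*

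$$
\sigma_{R/2}(H(t,s))\geq e^{-c_1d}.
$$

We continue the leading term of $H$ analytically to $t=1$. There, $A$ has eigenvalues that differ by $2\pi i$, and the strongest pole occurs only for $u=v$. We return to small parameters through the following consequence of the two-constants theorem [14, Thm. 4.3.7]. If a bounded domain $\mathcal D\subset\mathbb C$ contains a point $z_*$ and a nondegenerate compact segment $\mathcal I$, there is $\gamma\in(0,1]$ such that every bounded holomorphic function $g$ on $\mathcal D$ satisfies

$$
|g(z_*)|\le\big(\max_{\mathcal I}|g|\big)^\gamma\big(\sup_{\mathcal D}|g|\big)^{1-\gamma}. \tag{4.8}
$$

*Proof. Step 1: the leading term in $s$.* The substitution $h_{ab}=s^{a+b}\tilde h_{ab}$ conjugates $\mathcal J_{uv}$ to the operator (4.6) built from

$$
t\operatorname{diag}(x)+J-s^2J^T\qquad\text{and}\qquad t\operatorname{diag}(y)+J^T-s^2J.
$$

Let $\mathcal T=\mathcal T_{uv}(t)$ be its value at $s=0$. By Opitz's formula [12], a function of $\operatorname{diag}(x)+J$ is lower triangular, and its $(a',a)$ entry is the divided difference of the function at $x_a,\dots,x_{a'}$. So $\mathcal T$ is triangular for the componentwise order on the nodes. For $(a,b)<(a',b')$,

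$$
\mathcal T_{(a',b'),(a,b)}=\phi[tx_a,\dots,tx_{a'};\,ty_b,\dots,ty_{b'}], \tag{4.9}
$$

where the bracket is the divided difference of $(x,y)\mapsto\phi(x-y)$ in each of its two variables. By the integral in (4.6), these entries have modulus at most $e^{2+c|t|}$. The diagonal entry at $(a,b)$ is $\omega(tx_a-ty_b)$ if $a$ and $b$ are even, and $\phi(tx_a-ty_b)$ otherwise.

It follows that, for $|t|\le r_1$, the matrix $s^{-4d}H(t,s)$ extends holomorphically to $s=0$. Its value $G(t)$ there is given by the formula for the inverse of a triangular matrix:

$$
G_{uv}(t)=\sum_{(0,0)=n_0<\dots<n_k=(2d,2d)}(-1)^k\,\frac{\prod_{j=1}^k\mathcal T_{n_jn_{j-1}}}{\prod_{j=0}^k\mathcal T_{n_jn_j}}. \tag{4.10}
$$

Each chain in this sum is a subset of a monotone lattice path. Hence there are at most $2^{8d}$ chains, each with at most $4d+1$ nodes.

*Step 2: the pole at $t=1$.* Consider first $d=1$ and $t=1$, with arbitrary complex values $(x_0,x_2)=(x,x')$ and $(y_0,y_2)=(x-z_0,x'-z_0)$. Let $-\kappa(x,x')$ be the sum (4.10) with the first and the last diagonal factor left out. Then $\kappa$ is a quotient of entire functions. By Lemma B.1, it is not identically zero. A nonzero entire function vanishes only on a null subset of $(i\mathbb R)^6$, so we can choose the $\xi_\ell$ such that

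$$
\phi(\xi_\ell),\quad\phi(z_0-\xi_\ell),\quad\omega(\xi_\ell-\xi_{\ell'}+z_0),\quad\kappa(\xi_\ell,\xi_{\ell'})\qquad\text{are nonzero for all }\ell\ne\ell'. \tag{4.11}
$$

Call a node $(2j,2l)$ *resonant* if $j\equiv l\pmod 3$ and $u_j=v_l$. Its diagonal entry is $\omega(tz_0)$. The diagonal entries at all other nodes belong to a finite set of entire functions of $t$ that does not depend on $d$. By (4.11), the discrete set $\mathcal Z$ of their zeros does not contain $1$. It does not contain $0$ either, so after decreasing $r_1$ it avoids the disc $|t|\le r_1$.

Between two resonant nodes of a chain, the increments of $j$ and $l$ are nonnegative, not both zero, and congruent modulo $3$. Their sum is therefore at least $2$, with equality only if both equal $1$. Since $0\le j+l\le2d$, a chain has at most $d+1$ resonant nodes. It has exactly $d+1$ if and only if $u=v$ and it passes through every node $(2j,2j)$.

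Consequently, $\widetilde G(t):=\omega(tz_0)^{d+1}G(t)$ is holomorphic on $\mathbb C\setminus\mathcal Z$. On any fixed compact subset, its entries have modulus at most $e^{cd}$. At $t=1$, only the chains with $d+1$ resonant nodes contribute. Cutting them at these nodes gives

$$
\widetilde G_{uv}(1)=0\ \text{ for }u\neq v,\qquad \widetilde G_{uu}(1)=(-1)^d\prod_{j=1}^d\kappa(x_{2j-2},x_{2j}).
$$

Consecutive labels are distinct, so (4.11) yields $|\det\widetilde G(1)|\geq e^{-cdR}$.

*Step 3: back to small parameters.* Fix a bounded domain that contains $[0,\delta']$ and $1$ and whose closure avoids $\mathcal Z$. On it, $|\det\widetilde G|\le(Re^{cd})^R$, and $R=2^d$. By (4.8), some $t\in[0,\delta']$ satisfies $|\det\widetilde G(t)|\geq e^{-cdR}$. As $\omega(tz_0)$ is bounded on $[0,\delta']$, also $|\det G(t)|\geq e^{-cdR}$.

For this $t$, the function $s\mapsto\det(s^{-4d}H(t,s))$ is holomorphic for $|s|\le r_1$ and equals $\det G(t)$ at $0$. By the maximum principle, it is bounded by $(cRr_1^{-4d})^R$. Applying (4.8) with $\mathcal I=[\delta'/2,\delta']$ gives $s\in\mathcal I$ with $|\det H(t,s)|\geq e^{-cdR}$. Finally,

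$$
|\det H|\le\sigma_1(H)^{R/2}\,\sigma_{R/2}(H)^{R/2}\qquad\text{and}\qquad\sigma_1(H)\le cR,
$$

which proves the claim. ∎

### 4.6. Proof of Theorem 4.3

Fix $\delta'\in(0,r_1)$ and $\theta_0>0$ such that $\|L\|_2\leq r$ and the data (4.4) lie in $\mathcal B_p(\delta)$ for $t,s\in[0,\delta']$ and $|\theta|\le\theta_0$. For each $d$, take $t$ and $s$ from Proposition 4.6. We now work with real forms.

On the large curve, (4.7) gives $\sigma_R(\Pi\dot A)\geq e^{-c_2d}$. Moreover, $\Pi A(0)=0$, and $\|A(\theta)-A(0)-\theta\dot A\|_2\le c\theta^2$ by Lemma 2.4. Taking $\theta_d=e^{-c_3d}\le\theta_0$ with $c_3$ large, we find $c_4\geq1$ such that

$$
\sigma_R(\Pi\dot A)\geq2e^{-c_4d}\qquad\text{and}\qquad\sigma_R(\Pi A(\theta_d))\geq2e^{-c_4d}\qquad\text{for all }d\ge1. \tag{4.12}
$$

Let $P$ be the projector onto the left summands, and put $q:=(\log2)/(2c_4)$. For either choice of $\partial$, only two blocks $Y$ of the data can have $\partial Y\ne0$. For each of them, $\partial Y$ has rank at most $4$ and norm at most $1$. Hence $\nu_0\le8$ and $\varrho_0\le8$.

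Let $d$ be the least integer with

$$
2^{d/2}>8K^2(K^{14}q^{-2})^m.
$$

Then $d\le cm\log K$, so the small and the large curves fit the sizes in (a) and (b) respectively. Since $R\,e^{-c_4dq}=2^{d/2}$, Lemma 4.5 shows that on the large curve every $K$-conditioned computation with at most $m$ operations satisfies

$$
\sigma_R(\Pi\,\partial A^{\rm out})<e^{-c_4d}. \tag{4.13}
$$

*Part (b).* Use the large curve at $\theta_d$ and $\partial Y=PY-YP$. Then $\Pi\,\partial Y=\Pi Y$. Comparing (4.12) with (4.13) gives

$$
\|A^{\rm out}-A\|_2\geq e^{-c_4d}\geq K^{-cm}.
$$

If only squares and inverses are used, (4.3) gives $\operatorname{rank}\partial A^{\rm out}\le16K^{7m}<R$. Then (4.13) holds without the conditioning assumption.

*Part (a).* Suppose that the program has error at most $\varepsilon\leq\theta_0^2$ on $\mathcal B_p(\delta)$. Along each small curve, $A^{\rm out}-A$ has second derivative of norm at most $K^{c_5m}$, by Lemmas 2.4 and B.2. Taylor's formula with step $\sqrt\varepsilon$ gives

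$$
\|\dot A^{\rm out}-\dot A\|_2\le(2+K^{c_5m})\sqrt\varepsilon .
$$

If $\varepsilon=K^{-cm}$ with $c$ large enough, this is at most $e^{-c_4d}$.

The instructions of a program make sense for matrices of any size, so we may run it on the large curve. At $\theta=0$, every matrix $Z$ is, up to a permutation, a direct sum of summands that occur on the small curves. The program is therefore $K$-conditioned there. By (4.2) and induction, the $(u,v)$ and $(v,u)$ blocks of the derivative of each listed matrix are $1/R$ times those on the small curve of $(u,v)$. The same holds for $\dot A$, by Section 4.4.

Thus $\Pi(\dot A^{\rm out}-\dot A)$ is an $R\times R$ array of $2\times2$ blocks, each of norm at most $e^{-c_4d}/R$. Its norm is at most $e^{-c_4d}$. By (4.12), $\sigma_R(\Pi\dot A^{\rm out})\geq e^{-c_4d}$, which contradicts (4.13) for $\partial Y=\dot Y$. ∎

## 5. An algorithm that attains the bound

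A linearly convergent iteration such as (3.1) uses $\mathcal O(\log(1/\varepsilon))$ operations, but some of them are exact exponentials and logarithms. We show that the same count is reached with products alone. The ingredients are classical: Newton's method with increasing precision [2], the Newton–Schulz iteration [5], and the Paterson–Stockmeyer scheme [13], which evaluates a matrix polynomial of degree $k$ with $\mathcal O(\sqrt k)$ products.

Put $e_j:=\frac14\,4^{-2^j}$, so that $e_0=\frac1{16}$ and $e_{j+1}=4e_j^2$. Let $F_j$ be $F$ with both exponentials replaced by Taylor polynomials. A degree $\mathcal O(2^j)$ ensures that

$$
\|F_j-F\|\le re_j^2\qquad\text{and}\qquad\|DF_j-DF\|\le e_j^2\qquad\text{on the ball of radius }2r.
$$

**Algorithm 5.1** (Recursive Newton method).

1. **Input:** the data, their image $G$ under $\pi$, and $\varepsilon>0$. Set $L_0=0$.
2. **For** $j=0,1,\dots$, as long as $16re_j>\varepsilon$, set $L_{j+1}=L_j-\mathcal S_j\big(F_j(L_j)-G\big)$. The linear maps $\mathcal S_l$ are applied recursively, at the current point $L_j$, by
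$$\mathcal S_0Y=Y,\qquad\mathcal S_{l+1}Y=\mathcal S_lY+\mathcal S_l\big(Y-DF_l(L_j)\,\mathcal S_lY\big).$$
3. **Return** the last iterate.

**Theorem 5.1.** *Let $\beta>0$ and $0<\varepsilon\le\frac12$. For both problems, all $p$ and all data in $\mathcal B_p(\delta_\beta)$, Algorithm 5.1 returns $L$ with spectral error at most $\varepsilon$. It is a program made of $\mathcal O(\log(1/\varepsilon))$ matrix products, and it is $K$-conditioned. Both $K$ and the implied constant depend only on $\beta$.*

*Proof.* We show by induction that $\|L_j-L\|_2\le16re_j$, which holds for $j=0$. This bound gives $\|L_j\|_2\le2r$. Since $c_Fr\le\frac1{32}$ (Appendix A), the map $\mathcal F:=DF(L_j)$ satisfies $\|\mathrm{id}-\mathcal F\|\le e_0$.

We claim that $\|\mathrm{id}-\mathcal S_l\mathcal F\|\le e_l$ for all $l$. If this holds for $l$, then $\|\mathcal S_l\mathcal F\|\le\frac{17}{16}$ and $\|\mathcal S_l\|\le\frac{17}{15}$. The identity

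$$
\mathrm{id}-\mathcal S_{l+1}\mathcal F=(\mathrm{id}-\mathcal S_l\mathcal F)^2+\mathcal S_l\,(DF_l(L_j)-\mathcal F)\,\mathcal S_l\mathcal F
$$

gives the bound $3e_l^2\le e_{l+1}$, which proves the claim. Taylor's formula now yields

$$
\|L_{j+1}-L\|_2\le16re_j^2+\tfrac{17}{15}\Big(\tfrac{c_F}2(16re_j)^2+re_j^2\Big)\le22re_j^2\le16re_{j+1}.
$$

Evaluating $F_l$ takes $\mathcal O(2^{l/2})$ products. By the product rule, so does a directional derivative of $F_l$. The cost $T_l$ of applying $\mathcal S_l$ thus satisfies $T_{l+1}\le2T_l+\mathcal O(2^{l/2})$, whence $T_l=\mathcal O(2^l)$. The loop ends with $2^j=\mathcal O(\log(1/\varepsilon))$, which gives the total count.

It remains to check the conditioning. The bounds above give $\|\mathrm{id}-DF_l(L_j)\mathcal S_l\|\le1$, so the arguments of the recursive calls do not grow. The Taylor polynomials are evaluated at matrices of norm at most $\frac14$. Hence all intermediate matrices are bounded in terms of $\beta$. If each intermediate combination is stored through a product with $I_p$, the coefficients are bounded as well. This changes the count only by a constant factor. ∎

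## 6. Conclusion

For every $\beta$-metric and $n\geq2p$, well-conditioned programs compute the Stiefel logarithm on a fixed small spectral ball with $\Theta(\log(1/\varepsilon))$ matrix operations in the worst case, provided $p\ge\log(1/\varepsilon)$. A better update in (3.1) can therefore improve the convergence factor, but it cannot make the convergence superlinear uniformly in $p$. For $\beta\neq\frac12$, one accurate backward step already has the same order of complexity as the whole logarithm. This supports the choice made in [9] to truncate the inner iteration.

Our constants come from an analytic continuation and are not explicit. It remains to find the best convergence factor per operation, and to decide whether Theorem 4.3(b) holds when $p$ is only polynomial in $m$.

## Appendix A. Proof of Lemma 2.4

Choose $r\le\frac12$ such that $c_Fr\le\frac1{32}$ and both exponents in (2.1) have norm at most $\frac14$ whenever $\|L\|_2\le2r$. On that ball, $\|DF-\mathrm{id}\|\le\frac1{16}$ and $\|\Phi(L)-I\|_2\le\frac12$.

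The image $G$ of the data under $\pi$ has norm at most $2\delta_\beta=r/2$. So $L\mapsto L-F(L)+G$ is a contraction of the ball of radius $r$, and $F(L)=G$ has exactly one solution there. The inverse function theorem gives smoothness, with $\|D(F^{-1})\|\le2$ and $\|D^2(F^{-1})\|\le8c_F$.

This $L$ solves the problem because $\pi$ is injective on $\mathcal B_p(\frac12)$. Indeed, take two data with the same image. Let $M,M'$ be their top blocks for Problem 2.2, or the data themselves for Problem 2.3. Then $D=M-M'$ is symmetric and $M^TM=M'^TM'$, so $M^TD+DM'=0$. This gives $2\|D\|_2\le(\|M-I\|_2+\|M'-I\|_2)\|D\|_2$, hence $D=0$.

It remains to prove minimality. Let $Y(t)=\mathrm{Exp}_{\beta,U}(t(UA+QB))$. By Theorem 2.1, $Y^T\dot Y=A$, and $\|\dot Y\|_2$ and $\|\ddot Y\|_2$ are at most $cr$. Let $Z=Y+D$ be any $C^1$ curve in $\mathrm{St}(n,p)$ with the same endpoints, and put

$$
\Xi:=Z^T\dot Z-A=Z^T\dot D+D^T\dot Y,\qquad \Lambda:=\ddot Y+2(\beta-1)\dot YA.
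$$

Expanding the energy $\mathcal E(Z)=\int_0^1\|\dot Z\|_F^2+(\beta-1)\|Z^T\dot Z\|_F^2\,dt$ and integrating by parts gives

$$
\mathcal E(Z)-\mathcal E(Y)=\int_0^1-2\langle\Lambda,D\rangle_F+\|\dot D\|_F^2+2(\beta-1)\langle A,D^T\dot D\rangle_F+(\beta-1)\|\Xi\|_F^2\,dt.
$$

The first term is the first variation of the energy. Since $Y$ is a geodesic, $\Lambda=Y\Sigma$ with $\Sigma$ symmetric, and $\|\Sigma\|_2\le cr$. From $Y^TD+D^TY=-D^TD$ we get $-2\langle\Lambda,D\rangle_F=\langle\Sigma,D^TD\rangle_F$. We also have $\|\Xi\|_F\le\|\dot D\|_F+cr\|D\|_F$ and $\int\|D\|_F^2\le\int\|\dot D\|_F^2$. Therefore

$$
\mathcal E(Z)-\mathcal E(Y)\geq(\min\{1,\beta\}-cr)\int_0^1\|\dot D\|_F^2\,dt.
$$

For small $r$, the curve $Y$ is the only minimizer of the energy, hence the only minimal geodesic. ∎

## Appendix B. Intermediate results for Section 4

**Lemma B.1.** *The function $\kappa$ of Section 4.5 is not identically zero for Problem 2.2 with any $\beta>0$, nor for Problem 2.3 with $\beta\ne\frac12$.*

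*Proof.* Write $y=x-z_0$, $y'=x'-z_0$, $w=x'-x$ and $\phi_0=\phi(z_0)$. Let $\chi=1$ for Problem 2.2 and $\chi=0$ for Problem 2.3. We first compute $\kappa$ for generic $(x,x')$, assuming $\phi_0\neq0$.

Let $h$ be supported on the nodes, with $h_{00}=1$, $h_{22}=0$, and $(\mathcal Th)_n=0$ at every other node $n$. Forward substitution shows that $\kappa=(\mathcal Th)_{22}$. Let $g$ be the image of $h$, on all nine pairs $(a,b)$, under the integral part of $\mathcal T$. Then:

- $g_{00}=\phi_0$ and $g_{22}=\kappa$;
- $g_{ab}=0$ when $a+b$ is odd;
- $g_{20}=-\eta(z_0+w)h_{20}$ and $g_{02}=-\eta(z_0-w)h_{02}$;
- $h_{11}=0$ if $\chi=1$, and $g_{11}=0$ if $\chi=0$.

On the nine pairs, the integral part is the function $\phi$ of the operator $h\mapsto(\operatorname{diag}(x,0,x')+J)h-h(\operatorname{diag}(y,0,y')+J^T)$. Its inverse therefore has the entries (4.9) with $1/\phi$ in place of $\phi$. Put

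$$
\psi:=\frac{\phi_0}\phi,\qquad\mu(z):=\frac{\eta(z)\phi(z)}{\omega(z)}=\frac{(e^{\rho z}-1)(1-e^{-z})}{z\,(e^{\rho z}-e^{-z})}.
$$

Expressing $h_{11}$, $h_{20}$ and $h_{02}$ through $g$ gives

$$
g_{11}=-\chi\,\psi[x,0;y,0],\qquad g_{20}=-\mu(z_0+w)\,\psi[x,0,x';y],\qquad g_{02}=-\mu(z_0-w)\,\psi[x;y,0,y'].
$$

The equation $\phi_0h_{22}=0$ then reads

$$
\begin{aligned}
\kappa={}&\chi\,\psi[x,0;y,0]\,\psi[0,x';0,y']-\phi_0\,\psi[x,0,x';y,0,y']\\
&+\mu(z_0+w)\,\psi[x,0,x';y]\,\psi[x';y,0,y']+\mu(z_0-w)\,\psi[x;y,0,y']\,\psi[x,0,x';y'].
\end{aligned} \tag{B.1}
$$

These divided differences are taken at distinct points. They involve only the value $\psi(z_0)=1$ and the values $\psi(z)=\phi_0/\phi(z)$ at $z=0,x,x',-y,-y',z_0\pm w$. Read in this way, both sides of (B.1) are continuous in $\beta$ at generic $(x,x')$. So (B.1) also holds when $\phi_0=0$.

If $\beta=\frac12$, then $\phi_0=0$ and $\mu=0$. Thus $\kappa=\chi/(xyx'y')$, which is nonzero for Problem 2.2.

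Now let $\beta\ne\frac12$, so that $\rho\ne0$. Fix $x=1$ and let $w$ vary. The functions $w^ke^{\lambda w}$, for distinct pairs $(k,\lambda)$, are linearly independent. Hence $w$ is transcendental over the field $\mathbb K=\mathbb C(e^w,e^{\rho w})$, and we may view (B.1) as a rational function of $w$ with coefficients in $\mathbb K$. Its denominators are products of $w$, $x+w$, $y+w$ and $z_0\pm w$. Among these, only $z_0+w$ vanishes at $w=-z_0$. It occurs only in $\mu(z_0+w)$, and $(z_0+w)\mu(z_0+w)$ is a nonzero element of $\mathbb K$.

Substitute $w=-z_0$ in the two other factors of that term, leaving the coefficients in $\mathbb K$ untouched. Since $\psi(z)=\phi_0z/(1-e^{-z})$, we obtain

$$
\psi[x,0,x';y]=-\frac1{xw}+\frac{\psi(-y)}{xx'}+\frac{\psi(z_0+w)}{x'w}\ \longmapsto\ \frac{e^{-z_0}(1-e^x)}{xz_0(1-e^y)},
$$

$$
\psi[x';y,0,y']=-\frac{\psi(z_0+w)}{yw}+\frac{\psi(x')}{yy'}+\frac1{y'w}\ \longmapsto\ \frac{e^{-x}e^{-w}-e^{-z_0}}{(y-z_0)z_0(1-e^{-x}e^{-w})}.
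$$

Both are nonzero elements of $\mathbb K$. Thus $\kappa$, as an element of $\mathbb K(w)$, has a pole at $w=-z_0$ and is not zero. ∎

**Lemma B.2.** *Consider a curve of data whose blocks have first and second derivatives of norm at most $1$. If a program with at most $m$ operations, $m\ge1$, is $K$-conditioned along the curve, then the second derivative of its output has norm at most $K^{cm}$.*

*Proof.* Let $a_j$ and $b_j$ be the sums of the norms of the first and of the second derivatives over the list after $j$ operations. Then $a_0,b_0\le4$. In the next operation, $\|\dot Z\|_2\le2K^3a_j$ and $\|\ddot Z\|_2\le2K^3b_j$. By (4.1), the first derivative of $f(Z)$ has norm at most $K^4\|\dot Z\|_2$, and the second has norm at most $K^4\|\ddot Z\|_2+K^5\|\dot Z\|_2^2$. Hence $a_{j+1}\le K^{11}a_j$ and $b_{j+1}\le K^{11}b_j+K^{15}a_j^2$, and the claim follows by induction. ∎
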